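# STATE-FREQUENCY INTERVENTIONS MAKE EVERY DETERMINISTIC FINITE-STATE LANGUAGE MODEL LEARNABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model may fail on part of a probabilistic automaton because that part is rare (**scarcity**) or because it is hard to learn (**complexity**). Frequency interventions, which resample a corpus so that a chosen state occurs a prescribed number of times, were proposed to tell these causes apart. We prove that for deterministic automata they remove both. Given corpora in which the frequency of one state at a time has been raised, together with the states' natural visit probabilities, a polynomial-time algorithm attains small KL divergence *at every state*, including exponentially rare ones. Each corpus need differ from a natural one in only one string. The algorithm uses no state annotations, no adaptive queries and no distinguishability assumption, so it covers automata that are cryptographically hard to learn from ordinary samples. We also locate the limits of the result. Under a standard assumption, it fails for symbol interventions and for deterministic pushdown automata. For nondeterministic automata the state-wise guarantee fails unconditionally, although layered ones can still be learned as distributions.

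## 1 INTRODUCTION

When does resampling the training data repair a language model (LM)? *Measuring Scarcity–Complexity Collision in Language Model Estimation* (henceforth SCC; see also Snæbjarnarson et al., 2026) studies this question for deterministic probabilistic finite-state automata (DPFSAs). It samples corpora with a prescribed count of a state, transition or symbol, and measures a trained model's error on that property. Error that responds to the count is attributed to scarcity. Error that persists is attributed to the difficulty of the task for the learner.

This leaves open whether some automata stay hard for *every* efficient learner under such interventions. There is reason to expect so. DPFSAs can encode noisy parities while visiting every state often (Kearns et al., 1994), so their hardness appears unrelated to frequency.

We show that no DPFSA stays hard. The useful information lies in the *differences* between corpora that target different states. These differences do not reveal where in a string a state was visited, but they determine rows of the automaton's Green's function up to an unknown offset. We use this in two steps: *(i)* we cancel the offset, obtaining fingerprints that separate transitions with different targets by a margin independent of their rarity; and *(ii)* we build a state-merging learner whose incorrect merges affect only prefixes that are negligible for every state. Three further settings then show which hypotheses are needed.

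## 2 AUTOMATA, RARE STATES AND HARD STATES

Let $\Sigma$ be an alphabet, $\bar\Sigma=\Sigma\cup\{\mathrm{EOS}\}$ and $k=|\bar\Sigma|$. A **DPFSA** has a set $Q$ of $n$ states, an initial state, next-symbol distributions $p(\cdot\mid q)$ on $\bar\Sigma$, and successors $\delta(q,a)$. Cycles are allowed, and every state is reached with positive probability. Write $p$ for the induced LM, $\vec p(u)$ for the probability of the prefix $u$, and $\delta(u)$ for the state it reaches. As in Clark & Thollard (2004), we are given a length bound $L$: from any state, the expected number of visits in a run, including the first and last, is at most $L$.

Let $c_r(x)$ count the visits to $r$ in the run on the string $x$. In SCC's terms, this counts transitions out of $r$ and stopping at $r$. Define

$$h_r=\mathbb P(c_r\ge1),\qquad m_r=\mathbb E[c_r].$$

We evaluate a model $\tilde p$ by SCC's **state-wise decomposed KL divergence**,

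$$\mathrm{KL}_r(\tilde p)=\sum_{u:\,\delta(u)=r}\frac{\vec p(u)}{m_r}\,D_{\mathrm{KL}}\big(p(\cdot\mid r)\,\|\,\tilde p(\cdot\mid u)\big).\tag{1}$$

The weights sum to one, so rare states are not discounted. By the chain rule, $D_{\mathrm{KL}}(p\|\tilde p)=\sum_r m_r\mathrm{KL}_r(\tilde p)\le L\max_r\mathrm{KL}_r(\tilde p)$.

Noisy parities obstruct even a small overall divergence. Rare states are a second obstacle for Eq. (1). Consider a *lock*, which emits $d$ fair bits and then emits 1 if they spell a secret word and 0 otherwise. A model accurate at every state must predict 1 after the secret and 0 after most other words. Polynomially many samples or chosen-prefix queries almost never encounter a random secret, so they cannot produce such a model.

## 3 LEARNING FROM INTERVENTIONS

A **natural corpus** consists of $K$ independent strings from $p$. SCC defines two interventions on a state $r$. The **exact-count** intervention conditions the corpus on $\sum_i c_r(x_i)=N$. The **at-least-once** intervention conditions it on $\sum_i\mathbb 1\{c_r(x_i)\ge1\}=N$.

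**Nudged corpora.** For either type, let $Z_N$ be the natural probability of the count $N$. A **nudged corpus** is obtained by drawing $N$ with probability proportional to $NZ_N$ and then intervening. Define

$$f_r(x)=\frac{p(x)\,c_r(x)}{m_r},\qquad g_r(x)=\frac{p(x)\,\mathbb 1\{c_r(x)\ge1\}}{h_r}.$$

**Lemma 3.1** (One-String Interpretation). *A nudged corpus is distributed as a natural corpus in which one uniformly chosen string is replaced by a draw from $f_r$ (exact-count) or $g_r$ (at-least-once).*

**Theorem 3.2** (Learning Every State). *There is an algorithm with the following guarantee for every DPFSA, every $K\ge1$ and all $\varepsilon,\eta\in(0,1)$. It receives $L$, the numbers $h_r$, and polynomially many independent corpora: natural ones, and nudged ones of both types for each state. It runs in time $\mathrm{poly}(n,k,L,K,1/\varepsilon,\log(1/\eta))$. With probability at least $1-\eta$, it returns a DPFSA $\tilde p$ with*

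$$\mathrm{KL}_r(\tilde p)\le\varepsilon\qquad\text{for all }r\in Q.$$

Each corpus is tagged with its type and an arbitrary identifier of its target state. The strings carry no annotations. Only logarithmically many significant bits of each $h_r$ are used, and arithmetic on these floating-point numbers is counted at unit cost. The bound does not depend on the smallest state or transition probability.

## 4 RECOVERING STATES FROM CONTRASTS

This section constructs the learner. Proofs for §§3–4 are in App. B.

**Notation.** Let $v$ be a set of prefixes of a common length. We identify it with the event that a string begins with one of them, and write $P(v)$ for its natural probability. Its **child** $va$ additionally requires the next symbol to be $a$. We set $vU=\bigcup_{a\in U}va$ and $p(a\mid v)=P(va)/P(v)$. We call $v$ **pure with state $q$** if $P(v)>0$ and all its members of positive probability lead to $q$.

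Let $h(s,r)$ be the probability that a run from $s$ visits $r$, so $h(s,s)=1$. Let $h^+(q,r)=\sum_{a\in\Sigma}p(a\mid q)\,h(\delta(q,a),r)$ be the probability of a visit after at least one step.

### 4.1 The Contrast Vector

For $a\in\Sigma$, the **contrast** of $va$ is the vector with coordinates

$$\kappa_r(va)=f_r(va)-p(a\mid v)\,f_r(v),\qquad r\in Q.\tag{2}$$

It records how much promoting $r$ favors $a$ after $v$. Put $\kappa^*(va)=\max_r\kappa_r(va)$. When this is positive, the **fingerprint** of $va$ is $\Phi(va)=\kappa(va)/\kappa^*(va)$.

If $v$ is pure with state $q$ and $s=\delta(q,a)$, the **relevance** of $va$ is $\omega(va)=P(va)/h_s$. A child can be exponentially unlikely and still highly relevant.

**Theorem 4.1** (Contrast Interpretation). *Let $v$ be pure with state $q$, let $P(va)>0$, and let $s=\delta(q,a)$. Then*

$$\kappa_r(va)=P(va)\,\frac{h(s,r)-h^+(q,r)}{h_r},\qquad \kappa^*(va)=\omega(va)\big(1-h^+(q,s)\big).\tag{3}$$

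*In particular, the fingerprint depends only on the transition $(q,a)$.*

**Theorem 4.2** (Separation). *If two transitions with different target states have fingerprints $\Phi$ and $\Phi'$, then $\|\Phi-\Phi'\|_\infty\ge1/(2L)$.*

This margin replaces the usual distinguishability assumption. It holds even if the two targets generate identical continuations.

### 4.2 The Learner

A fingerprint can be estimated only when $\kappa^*$ is not too small. By Eq. (3), a small value means either that the child is irrelevant or that its target was almost certain to be visited anyway. We must keep children of the second kind without being able to recognize them. The learner does so by giving each node at most one additional successor, its *heir*.

**Parameters.** Set $\Lambda=\ln(8k/\varepsilon)$, $T=\lceil4nL\Lambda/\varepsilon\rceil$, $M=nkT^2$, and

$$\gamma=\frac{\varepsilon}{4Mk\Lambda},\quad \theta=\frac{\gamma^2}{128L},\quad \xi=\frac{\theta^2}{200L},\quad \beta=\frac{\gamma\theta}{16},\quad \tau=\frac{\beta\xi}{6}.$$

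The learner uses estimates $\hat f_r(E),\hat g_r(E)\in[0,1]$ of additive accuracy $\tau$, and rounded values $h'_r\in[(1-\tau)h_r,h_r]$. It estimates natural probabilities, which may be exponentially small, by

$$\hat P(E)=\max_r\,h'_r\max\{\hat g_r(E)-\tau,0\}.$$

**Construction.** For $t=0,\dots,T-1$, the **nodes** of level $t$ are disjoint sets of prefixes of length $t$. Each node is an **anchor** or an **heir**. Level 0 has one anchor, containing the empty prefix. Process each node $v$ of the current level as follows, performing only step 1 at the last level.

1. *Estimate.* Set $\hat p(a\mid v)=\min\{1,\hat P(va)/\hat P(v)\}$ for $a\in\bar\Sigma$.
2. *Mark.* For $a\in\Sigma$, compute $\hat\kappa(va)$ by substituting the estimates into Eq. (2). If $\hat\kappa^*(va)\ge\theta$, mark $va$ and set $\hat\Phi(va)=\hat\kappa(va)/\hat\kappa^*(va)$.
3. *Choose an heir.* Let $U$ contain those $a\in\Sigma$ with $va$ unmarked and $\hat p(a\mid v)\ge\gamma/4$. Create the heir $vU$ if $U\ne\emptyset$, $\max_r\hat g_r(vU)\ge\gamma/2$, and
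$$\big|\hat p(b\mid v)\hat f_r(va)-\hat p(a\mid v)\hat f_r(vb)\big|\le3\xi\quad\text{for all }a,b\in U,\ r\in Q.\tag{4}$$

Then consider all marked children of the level. Join two when their estimated fingerprints are within $1/(4L)$ in the maximum norm. The union of each connected component becomes an anchor of the next level. The learner aborts if it creates more than $M$ nodes or divides by zero.

**Output.** The states of $\tilde p$ are the nodes and an absorbing sink. On symbol $a$, node $v$ moves to the node containing $va$, or to the sink if there is none. Node $v$ emits $a$ with probability proportional to $\hat p(a\mid v)+\varepsilon/(4k)$. The sink emits uniformly from $\bar\Sigma$.

### 4.3 Soundness and Coverage

Every node has a unique **lineage** $v_0,\dots,v_j$ ending at that node, where $v_0$ is an anchor and each $v_{i+1}$ is the heir of $v_i$. The node is **sound** if its whole lineage is pure. Unsound nodes can occur, but they never contaminate an anchor. The next two theorems assume that all estimates $\hat f_r,\hat g_r$ have accuracy $\tau$.

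**Theorem 4.3** (Soundness). *Every anchor is pure. Every node satisfies $|\hat p(a\mid v)-p(a\mid v)|\le\xi$ for all $a\in\bar\Sigma$. Level $t$ has at most $1+tnk$ nodes, and the learner does not abort.*

**Theorem 4.4** (Coverage). *If $v$ is a sound node of level less than $T-1$ and $\omega(va)\ge\gamma$, then $va$ is contained in a sound node.*

Losing a child costs at most its relevance in the weights of Eq. (1), for every state simultaneously. Since the number of nodes is bounded independently of $\gamma$, the total loss is small. This gives Thm. 3.2.

## 5 THE BOUNDARY IN THREE SETTINGS

Our lower bounds allow more than Thm. 3.2 uses. A learner with **full access** to a family of events knows the natural distribution of each event's count. It may adaptively request natural corpora, and corpora under either intervention on any one event with any feasible target. Proofs are in App. C.

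The first two results use the assumption of Daniely & Vardi (2021) that local pseudorandom generators with polynomial stretch exist. A learner's output must have efficiently computable next-symbol probabilities.

**Symbols instead of states.** Interventions on visible symbols can be made uninformative by a balanced encoding.

**Proposition 5.1** (Symbol Interventions). *Under this assumption, no polynomial-time learner with full access to symbol counts attains $D_{\mathrm{KL}}(p\|\tilde p)\le1/20$ with probability $2/3$ for all binary DPFSAs.*

**Adding a stack.** A deterministic probabilistic pushdown automaton in control state $q$, with top stack symbol $X$, draws $a\in\bar\Sigma$ from a distribution depending on $(q,X)$. Unless $a=\mathrm{EOS}$, the **transition** $(q,X,a)$ determines the next control state and the word replacing $X$. A stack lets the automaton reuse transitions in a way that hides a computation from all their counts.

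**Theorem 5.2** (Pushdown Automata). *Under the same assumption, no polynomial-time learner with full access to symbol, control-state and transition counts attains $D_{\mathrm{KL}}(p\|\tilde p)\le1/20$ with probability $2/3$ for all such automata. This holds even when all strings have the same polynomial length.*

**Dropping determinism.** For a nondeterministic automaton, Eq. (1) weights $u$ by the probability of emitting $u$ and being in $r$, and compares $p(\cdot\mid u)$ with $\tilde p(\cdot\mid u)$.

**Proposition 5.3** (Nondeterminism). *For every $\alpha\in(0,1/4)$, there are two five-state automata generating strings of length two with the following property. Any learner with full access to state counts that attains $\max_r\mathrm{KL}_r\le1/10$ with probability $2/3$ on both needs at least $1/(9\alpha)$ strings.*

A weaker guarantee survives. Call an automaton **layered** if each state can occur at only one known position and all strings have length $d$. This includes every length-$d$ hidden Markov model, with its states indexed by position. Let $p_r$ be the distribution of the continuation from $r$.

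**Proposition 5.4** (Layered Automata). *For every layered automaton, samples from the distributions $g_r$ suffice to compute an automaton on the same states with $D_{\mathrm{KL}}(p_r\|\tilde p_r)\le\varepsilon$ for all $r$, with probability $1-\eta$ and in time $\mathrm{poly}(n,k,1/\varepsilon,1/\eta)$.*

## 6 RELATED WORK

The classical guarantees for learning DPFSAs from natural samples depend on how distinguishable the states' continuations are (Ron et al., 1998; Clark & Thollard, 2004; Palmer & Goldberg, 2007). This dependence is unavoidable for algorithms of that type (Balle et al., 2010). We borrow level-by-level merging from Ron et al., and the sink and smoothing from Clark & Thollard. Representing a state by its expected future visits is the successor representation of Dayan (1993). The new ingredients are the extraction of that representation from unannotated corpora and the analysis that holds across all scales of rarity.

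Stronger access is known to circumvent hardness. Adaptive chosen-prefix queries suffice to learn hidden Markov models in total variation (Liu & Moitra, 2024, building on Kakade et al., 2023). Their access model differs from ours, and the lock in §2 shows that it cannot give our state-wise guarantee. Angluin (1981) handles hard-to-reach states of ordinary automata using membership queries and a string leading to each live state. Supervising intermediate steps also helps (Wies et al., 2023), but supplies the alignment between positions and states that our learner lacks.

Closest in spirit, Medvedev et al. (2026) show that changing the training distribution can make hard classes tractable. Their general result for target-dependent distributions encodes the target in the distribution. Our distributions also depend on the target, but arise from one fixed resampling rule applied to each state.

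## 7 CONCLUSION

For DPFSAs, state-frequency interventions overcome both rarity and computational hardness. Error that persists under them therefore reflects the learner or the training protocol, since an efficient learner with access to all the corpora can remove it. Our learner compares corpora, whereas SCC trains a separate model on each. For pushdown automata, some tasks remain hard for every efficient learner under all single-state, single-transition and single-symbol interventions.

**Limitations.** The polynomial in Thm. 3.2 has high degree, and we make no claim about gradient-trained networks. The learner needs the corpus tags and the visit probabilities. We leave open whether nondeterministic automata that are not layered can be learned efficiently in overall KL divergence from single-state interventions.

## A PRELIMINARIES

Let $S(q,r)=\sum_{a:\,\delta(q,a)=r}p(a\mid q)$. The **Green's function** $G=\sum_{t\ge0}S^t=(I-S)^{-1}$ gives expected visit counts. Its row sums are at most $L$.

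**Lemma A.1.** *For all states $q,r,s,z$ and $s'\ne s$:*

*(a)* $G(s,r)/m_r=h(s,r)/h_r\le1/h_s$, *and* $m_r\le Lh_r$.

*(b)* $h^+(q,r)\ge h^+(q,s)\,h(s,r)$.

*(c)* $\big(1-h(s,s')\big)+\big(1-h(s',s)\big)\ge1/L$.

*(d)* $\sum_r m_rS(r,z)\le m_z$.

*Proof.* Restarting at the first visit to $r$ gives $G(s,r)=h(s,r)G(r,r)$ and $m_r=h_rG(r,r)$. Restarting at a first visit to $s$ gives $h_r\ge h_sh(s,r)$ and (b). These facts imply (a). The probability of returning to $s$ equals $1-1/G(s,s)$ and is at least $h(s,s')h(s',s)$. Now (c) follows from $(1-x)+(1-y)\ge1-xy$ on $[0,1]^2$. The left side of (d) is the expected number of visits to $z$ after time zero. ∎

## B PROOFS OF THE LEARNING GUARANTEE

**Proof of Lemma 3.1.** This is the standard identity for size-biasing a sum. The exact-count nudged corpus $(x_1,\dots,x_K)$ has probability

$$\frac{\sum_ic_r(x_i)}{Km_r}\prod_jp(x_j)=\frac1K\sum_if_r(x_i)\prod_{j\ne i}p(x_j).$$

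For the other type, replace $c_r$ by $\mathbb 1\{c_r\ge1\}$. ∎

**Proof of Theorem 4.1.** Let $\bar c_r$ be the expected number of visits to $r$ up to and including the end of the prefix, given $v$. Since $v$ is pure, the continuation is independent of the prefix given $v$. Hence

$$f_r(va)=P(va)\,\frac{\bar c_r+G(s,r)}{m_r},\qquad f_r(v)=P(v)\,\frac{\bar c_r+(SG)(q,r)}{m_r}.\tag{5}$$

The unknown $\bar c_r$ cancels in Eq. (2), leaving

$$m_r\kappa_r(va)=P(va)\big(G(s,r)-(SG)(q,r)\big).\tag{6}$$

Lemma A.1(a) gives the first formula in Eq. (3). By Lemma A.1(a,b),

$$\frac{h(s,r)-h^+(q,r)}{h_r}\le\frac{h(s,r)}{h_r}\big(1-h^+(q,s)\big)\le\frac{1-h^+(q,s)}{h_s},$$

with equality at $r=s$. This gives the second formula. ∎

**Proof of Theorem 4.2.** For $z\in Q$, define the linear functional

$$\ell_z(y)=y_z-\sum_r\frac{m_rS(r,z)}{m_z}\,y_r.$$

By Lemma A.1(d), $|\ell_z(y)|\le2\|y\|_\infty$. Multiplying the row vector in Eq. (6) by $I-S$ gives

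$$\ell_z(\kappa(va))=P(va)\,\frac{\mathbb 1\{z=s\}-S(q,z)}{m_z}.$$

This is nonpositive for $z\ne s$. For $z=s$ it is at least $\kappa^*(va)/L$, because $S(q,s)\le h^+(q,s)$ and $m_s\le Lh_s$. If $\Phi$ has target $s$ and $\Phi'$ does not, then $\ell_s(\Phi-\Phi')\ge1/L$, which proves the claim. ∎

**Proof of Theorem 4.3.** Call a node $v$ **grounded** if some state $o$ is visited almost surely given $v$ and satisfies $P(v)\ge\beta h_o$. We prove by induction on the level that

- (H1) every anchor $v$ is pure, and its state $q$ satisfies $P(v)\ge\theta h_q/2$;
- (H2) every node is grounded.

Both hold at level 0. Assume them through level $t$. Steps 1–3 concern nodes of level at most $t$.

*Step 1: estimates are accurate.* Let $o$ ground $v$, and let $E\subseteq v$ be an event. We have $h_rg_r(E)\le P(E)$ for all $r$, with equality at $r=o$. Since $3\tau h_o\le\xi P(v)/2$,

$$P(E)-\tfrac{\xi}{2}P(v)\le P(E)-3\tau h_o\le\hat P(E)\le P(E).$$

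Taking $E=v$ and $E=va$ gives $\hat P(v)>0$ and $|\hat p(a\mid v)-p(a\mid v)|\le\xi$. Consequently, each $\hat\kappa_r$, and so also $\hat\kappa^*$, has error at most $\xi+2\tau\le2\xi$. The expression inside the absolute value in Eq. (4) has error at most $2\xi+2\tau\le3\xi$.

*Step 2: incorrect merges are irrelevant.* Suppose $v$ is pure with state $q$ and has an impure heir $vU$. We claim that

$$\sum_{a\in U}\omega(va)\le\theta/20.\tag{7}$$

Take $a\in U$ with target $s$. Choose $b\in U$ with target $s'\ne s$. Both symbols have probability at least $\gamma/4-\xi\ge\gamma/8$. By Eq. (5),

$$p(b\mid q)f_r(va)-p(a\mid q)f_r(vb)=P(v)\,p(a\mid q)\,p(b\mid q)\,\frac{h(s,r)-h(s',r)}{h_r}.\tag{8}$$

The test in Eq. (4) passed, so this has absolute value at most $6\xi$. Thus, for all $r$,

$$P(v)\,\frac{|h(s,r)-h(s',r)|}{h_r}\le\psi:=\frac{384\xi}{\gamma^2}=\frac{3\xi}{L\theta}.$$

By Lemma A.1(c), we can write $\{s,s'\}=\{y,z\}$ with $1-h(z,y)\ge1/(2L)$. Taking $r=y$ gives $P(v)/h_y\le2L\psi$. Taking $r=z$ and using Lemma A.1(a) gives

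$$\frac{P(v)}{h_z}\le\psi+\frac{P(v)\,h(y,z)}{h_z}\le\psi+\frac{P(v)}{h_y}\le3L\psi.$$

In either case $P(v)/h_s\le9\xi/\theta\le\theta/20$. Multiplying by $p(a\mid q)$ and summing proves Eq. (7).

*Step 3: unsound nodes have no marked children.* Let $v_j$ be unsound. Let $v_i$ be the last sound node in its lineage, and write $v_{i+1}=v_iU$. For $E\in\{v_j,v_ja\}$, split the visits in $f_r(E)=\mathbb E[c_r\mathbb 1_E]/m_r$ into those up to the level of $v_i$ and those after it.

Given $v_i$, the event $E$ depends only on the continuation. The earlier visits therefore contribute $P(E)$ times a constant independent of $E$, and they cancel in Eq. (2). The later visits contribute a nonnegative amount bounded by

$$\sum_{b\in U}P(v_ib)\,\frac{G(s_b,r)}{m_r}\le\sum_{b\in U}\omega(v_ib)\le\frac{\theta}{20},$$

where $s_b$ is the state of $v_ib$. Hence $\hat\kappa^*(v_ja)\le\theta/20+2\xi<\theta$.

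*Step 4: new anchors.* By Step 3, every marked child has a pure parent. By Eq. (3), it satisfies $\omega\ge\kappa^*\ge\theta-2\xi\ge\theta/2$. Since $|\kappa_r|\le1$,

$$\|\hat\Phi-\Phi\|_\infty\le\frac{2\xi}{\theta}+\frac{4\xi}{\theta^2}\le\frac{3}{100L}.$$

By Thm. 4.2, marked children with different targets are never joined. Each new anchor is therefore pure and contains a child of relevance at least $\theta/2$. This proves (H1), and hence (H2) for anchors.

By Thm. 4.1, marked children using the same transition are always joined. There are thus at most $nk$ new anchors. Each old node has at most one heir, so level $t+1$ has at most $1+(t+1)nk$ nodes. These bounds sum to at most $M$.

*Step 5: new heirs are grounded.* Let a new heir have lineage $v_0,\dots,v_j$. Let $v_0,\dots,v_i$ be its sound nodes, with states $q_0,\dots,q_i$. By construction, some $r$ has $g_r(v_j)\ge\gamma/2-\tau\ge\gamma/4$. If $r\in\{q_0,\dots,q_i\}$, then $r$ grounds $v_j$.

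Otherwise, on the event $v_j$, any visit to $r$ occurs before the level of $v_0$ or after that of $v_i$. Since $v_0$ is pure, the probability of $v_j$ together with an early visit is at most $h_rP(v_j)/P(v_0)$. By Lemma A.1(a), the probability of $v_j$ together with a late visit is at most $h_rP(v_j)/h_{q_j}$ if $i=j$. If $i<j$, it is at most $h_r\theta/20$ by the same lemma and Eq. (7). Therefore

$$\frac\gamma4\le\frac{P(v_j)}{P(v_0)}+\begin{cases}P(v_j)/h_{q_j}&\text{if }i=j,\\ \theta/20&\text{if }i<j.\end{cases}$$

If the first term is at least $\gamma/8$, then (H1) gives $P(v_j)\ge\beta h_{q_0}$, so $q_0$ grounds $v_j$. Otherwise the second term exceeds $\gamma/8>\theta/20$. Then $i=j$, and $q_j$ grounds $v_j$. This completes the induction. ∎

**Proof of Theorem 4.4.** If $va$ is marked, it belongs to an anchor, which is sound. Suppose it is unmarked. Let $q$ be the state of $v$ and $s=\delta(q,a)$. Then $\kappa^*(va)\le2\theta$, so Eq. (3) gives

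$$1-h^+(q,s)\le2\theta/\gamma\le1/2.\tag{9}$$

It follows that $h_s\ge P(v)h^+(q,s)\ge P(v)/2$. Hence $p(a\mid q)=\omega(va)h_s/P(v)\ge\gamma/2$, and $a\in U$.

Suppose some $b\in U$ has target $s'\ne s$. We have $p(b\mid q)\ge\gamma/8$ and $p(b\mid q)(1-h(s',s))\le1-h^+(q,s)$. By Eq. (9),

$$1-h(s',s)\le16\theta/\gamma^2=1/(8L).$$

Lemma A.1(a,c) now gives $h_{s'}\le2h_s$ and $1-h(s,s')\ge1/(2L)$. Using $1-h^+(q,s')\ge p(a\mid q)(1-h(s,s'))$ in Eq. (3), we obtain

$$\kappa^*(vb)\ge\frac{P(v)\,p(b\mid q)}{2h_s}\cdot\frac{p(a\mid q)}{2L}=\frac{\omega(va)\,p(b\mid q)}{4L}\ge\frac{\gamma^2}{32L}=4\theta.$$

Then $vb$ is marked, contradicting $b\in U$.

So all symbols in $U$ lead to $s$. Eq. (8) vanishes for every pair, and the test in Eq. (4) passes. Also $g_s(vU)\ge\omega(va)\ge\gamma$. The heir $vU$ is therefore created, and it is sound. ∎

**Proof of Theorem 3.2.** *Sampling.* Let $x$ be the first string of an exact-count nudged corpus and $x'$ a natural string. By Lemma 3.1,

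$$K\,\mathbb 1\{x\in E\}-(K-1)\,\mathbb 1\{x'\in E\}$$

has mean $f_r(E)$. The other corpus type gives $g_r(E)$ in the same way. The learner needs at most $2n(k+2)M$ estimates. Use $O(K^2\tau^{-2}\log(nkM/\eta))$ fresh corpora for each, and clip the averages to $[0,1]$. By Hoeffding's inequality and a union bound, all have accuracy $\tau$ with probability at least $1-\eta$. The corpora can be drawn in advance. Membership in $E$ is decided by running at most $T$ symbols through the nodes already built, so the running time is polynomial. Assume from now on that all estimates are accurate.

*Error at one prefix.* By Thm. 4.3 and $\xi\le\varepsilon/(4k)$, the normalizer at every node is at most $1+\varepsilon/2$. Every output probability is thus at least $\varepsilon/(8k)$, and the divergence at any prefix is at most $\Lambda$. At a sound node with state $q$, we have $\tilde p(a\mid v)\ge p(a\mid q)/(1+\varepsilon/2)$, so the divergence is at most $\varepsilon/2$.

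*Weight of the other prefixes.* Fix $r$, and weight prefixes as in Eq. (1). Counting each visit on the way to $r$ gives

$$\sum_{u:\,\delta(u)=r}\frac{\vec p(u)}{m_r}(|u|+1)=\sum_s\frac{m_sG(s,r)}{m_r}\le\sum_s\frac{m_s}{h_s}\le nL.$$

Prefixes of length at least $T$ therefore have weight at most $nL/T$.

Now take a prefix of positive probability and length less than $T$ that belongs to no sound node. Its shortest prefix belonging to no sound node lies in a child $va$ of a sound node. By Thm. 4.4, $\omega(va)<\gamma$. If $s$ is the state of $va$, all its extensions that end in $r$ have total weight

$$P(va)\,G(s,r)/m_r\le\omega(va)<\gamma.$$

There are at most $Mk$ such children. Hence

$$\mathrm{KL}_r(\tilde p)\le\frac\varepsilon2+\Lambda\Big(\frac{nL}{T}+Mk\gamma\Big)\le\varepsilon.\qquad∎$$

## C PROOFS FOR THE THREE SETTINGS

### C.1 Symbol Interventions

Assumption 2.1 of Daniely & Vardi (2021) is the following. For every constant $c>1$, there is a constant-arity predicate for which Goldreich's generator, on a random hypergraph with $m$ inputs and $m^c$ outputs, has distinguishing advantage at most $1/3$ against polynomial-time algorithms. Their theorem on automata implies that, under this assumption, no polynomial-time algorithm learns DFAs with at most $d$ states from uniform labeled examples in $\{0,1\}^d$ to error $1/2-1/d$.

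Append one input bit and XOR it into the label. This balances the label. Examples convert directly, and a predictor converts back with at most twice the error. It is therefore hard to predict, to error $1/10$, balanced functions of the form

$$F(x)=\pi_{d,x_d}\circ\cdots\circ\pi_{1,x_1}(0)\in\{0,1\},\tag{10}$$

where the maps $\pi_{t,b}\colon\mathbb Z_W\to\mathbb Z_W$ are unknown and $2\le W\le d$. Success probability $2/3$ can be amplified by repetition and validation.

**Proof of Proposition 5.1.** A DPFSA with $O(dW)$ states generates $x_1\bar x_1\cdots x_d\bar x_d\,y\bar y$, where $x$ is uniform, $y=F(x)$, and bars denote complements. Both symbol counts always equal $d+1$. Every feasible intervention thus returns a natural corpus, which can be simulated from labeled examples.

Predict $y$ by the more probable bit under $\tilde p$. Each mistake contributes at least $\ln2$ to the next-symbol divergence at that position. The error is at most $1/(20\ln2)<1/10$, a contradiction. ∎

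### C.2 Pushdown Automata

We first implement arbitrary maps on $\mathbb Z_W$ so that their transition counts telescope. Stack words are written with the top on the left.

**Lemma C.1** (Telescoping Counts). *For $W\ge2$, one can construct in time $\mathrm{poly}(W)$ a finite control with distinguished states $[i]$, $i\in\mathbb Z_W$, and vectors $A(i)$ and $C$, with the following property. For every map $\pi\colon\mathbb Z_W\to\mathbb Z_W$, there is a stack word $z_\pi$ such that popping it from $[i]$ ends in $[\pi(i)]$, with transition counts*

$$C+A(i)-A(\pi(i)).$$

*All the words $z_\pi$ have the same polynomial length and the same first symbol.*

*Proof.* The stack symbols are the bits and the markers $\mathsf{go},\mathsf{sep},\mathsf{up},\mathsf{end},\langle0\rangle,\dots,\langle W-1\rangle$. Define the *slot* $\sigma_j=0^j10^{W-1-j}\,\mathsf{sep}$ and the word

$$w_\pi=\mathsf{go}\ \prod_{i=0}^{W-1}\Big(\sigma_{\pi(i)}\,(\sigma_0)^i\,\mathsf{up}\,\langle i\rangle\Big)\ \Big(\prod_{i=0}^{W-1}\sigma_{\pi(i)}\Big)\ \mathsf{end}.$$

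Its sequence of markers does not depend on $\pi$. The two displayed occurrences of $\sigma_{\pi(i)}$ *belong to* $i$. Starting from $[i]$, the control pops one symbol per step as follows.

- It idles in states that record $i$ and the number of markers popped, ignoring bits.
- On popping the marker just before a slot belonging to $i$, it enters a shared state $R_0$.
- State $R_j$ moves to $R_{j+1}$ on 0 and to $H_j$ on 1.
- State $H_j$ loops on $0,1,\mathsf{sep}$. It moves to a shared state $Y$ on $\mathsf{up}$, and to $[j]$ on $\mathsf{end}$.
- On $\langle i\rangle$, state $Y$ resumes idling. This marker determines both $i$ and the marker count.

The run ends in $[\pi(i)]$. All slots contain the same multiset of symbols, so the counts of transitions out of $[i]$, $Y$ and the idle states depend only on $i$. Call this vector $A(i)$.

The remaining transitions scan $\sigma_{\pi(i)}$ twice, pass $i+(W-1-i)=W-1$ further slots in $H_{\pi(i)}$, and pop one $\mathsf{up}$ and one $\mathsf{end}$. Their counts depend only on $\pi(i)$. Call this vector $B(\pi(i))$.

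Finally, set $z_\pi=w_{\pi+1}(w_{\mathrm{succ}})^{W-1}$, where $\mathrm{succ}(j)=j+1$. The successive blocks end at $\pi(i)+1,\dots,\pi(i)+W=\pi(i)$, taking every value once. They start at $i$ and then at every value except $\pi(i)$. The claim follows with $C=\sum_j(A(j)+B(j))$. ∎

**Proof of Theorem 5.2.** Given $F$ as in Eq. (10), the automaton starts with a bottom marker on its stack and runs in three phases.

1. For $t=d,\dots,1$, a state $I_t$ emits a fair bit $x_t$ and pushes $z_{\pi_{t,x_t}}$. A state $I_{t,x_t}$ then emits $\bar x_t$.
2. Starting from $[0]$, the control of Lemma C.1 pops all these words, emitting $\#$ at each step.
3. It reaches the bottom marker in state $[y]$ with $y=F(x)$, emits $y\bar y$, and stops.

The automaton has polynomial size. Its strings are $x_d\bar x_d\cdots x_1\bar x_1\,\#^\ell\,y\bar y$ for a fixed, known $\ell$, so symbol counts are constant.

In phase 1 the top of the stack is known at each step, so the counts at $I_t$, $I_{t,0}$ and $I_{t,1}$ depend only on $x_t$. In phase 2 the counts telescope to $dC+A(0)-A(y)$. In phase 3 they also depend only on $y$. None of these functions depends on the unknown maps.

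Thus every event count is a known function of one fair bit among $x_1,\dots,x_d,y$, and its natural distribution is known. A feasible intervention of either type is vacuous or fixes the number of strings in which that bit is 1. To simulate it, choose those positions in the corpus uniformly and fill every position by rejection sampling from labeled examples. This takes two examples per string in expectation. A successful learner then predicts $F$ as in the proof of Prop. 5.1, a contradiction. ∎

### C.3 Nondeterministic Automata

**Proof of Proposition 5.3.** Fix $z\in\{0,1\}$. The initial state has four transitions:

| Symbol | Target | Probability |
|---|---|---|
| $a$ | $r$ | $\alpha$ |
| $a$ | $s_z$ | $\alpha$ |
| $b$ | $s_z$ | $(1-3\alpha)/2$ |
| $b$ | $s_{1-z}$ | $(1-\alpha)/2$ |

States $s_0,s_1,r$ emit $0,1,2$, respectively, and move to a state that stops.

Every state count is determined by the second symbol, whose distribution does not depend on $z$. For any requested corpus, couple the two automata so that their second symbols agree. Each first symbol can then be coupled to agree except with probability at most $2\alpha/(1-\alpha)\le3\alpha$. The two views of a learner using $N$ strings therefore have total variation distance at most $3\alpha N$.

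The only prefix reaching $r$ is $a$, and $p(\cdot\mid a)$ is uniform on $\{2,z\}$. These two distributions have distance $1/2$. By Pinsker's inequality, $\mathrm{KL}_r\le1/10$ requires distance less than $1/4$ from the correct one. No output succeeds for both values of $z$, so $3\alpha N\ge1/3$. ∎

**Proof of Proposition 5.4.** Work backward from the last layer, where continuations are empty. Since the position of $r$ is known, a sample from $g_r$ yields a sample from $p_r$.

Suppose the next layer has been learned with full support and divergences at most $e$. For each pair $j=(a,s)$ of a symbol and a next-layer state, let $b_j$ be the distribution of $a$ followed by a draw from $\tilde p_s$. There are $J\le nk$ pairs, and each $b_j$ can be evaluated by dynamic programming. If $w^*$ is the true vector of transition weights out of $r$, joint convexity of the divergence gives

$$D_{\mathrm{KL}}\Big(p_r\,\Big\|\,\sum_jw_j^*b_j\Big)\le e.$$

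Put $\mu=\varepsilon/(3d)$. Minimize the convex loss $\mathbb E_{x\sim p_r}[-\ln\sum_jw_jb_j(x)]$ over probability vectors with all $w_j\ge\mu/J$. The feasible vector with entries $(1-\mu)w_j^*+\mu/J$ has loss at most $2\mu$ above that of $w^*$.

Averaged projected stochastic gradient descent, on a domain of diameter $D$ with gradient norms at most $\rho$, has expected excess loss at most $D\rho/\sqrt N$ after $N$ samples (Shalev-Shwartz & Ben-David, 2014, Ch. 14). Here $D\le\sqrt2$ and $\rho\le J^{3/2}/\mu$. By Markov's inequality, polynomially many samples give excess at most $\mu$ with probability $1-\eta/n$.

The resulting $\tilde p_r$ has full support and divergence at most $e+3\mu$. Induction over the $d$ layers and a union bound over states complete the proof. ∎
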